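# A Short Proof of the Bias–Variance Bound for Subsampling Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling makes each Metropolis–Hastings (MH) iteration cheaper but changes the stationary distribution. Liu (2025) bounded the resulting mean squared error (MSE) in terms of the subsample size $m$, the data size $n$, and the number of epochs $E$. That proof uses Bernstein's inequality, four lemmas, and two quoted propositions. We give a self-contained proof in three short steps. Applied to a bounded test function, the exact and approximate kernels can be compared in one line, using only the variance of a sample mean. The argument also gives a stronger bound: the variance term is eight times smaller, and the bias term contains neither the range of the log-likelihood ratios nor a confidence parameter. Liu's inequality follows with its printed constants, including a bias constant that the original calculation reaches only up to a factor of two.

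**Keywords:** approximate MCMC; bias–variance trade-off; ergodicity coefficient; subsampling

**MSC:** 62F15; 60J22

## 1. Introduction

An exact MH iteration reads the whole dataset, which is expensive when the dataset is large. One remedy is to base each acceptance decision on a random subsample [1,2]; see [3] for a review. A fixed budget then buys more iterations, but the chain no longer targets the posterior exactly.

This error is usually studied by treating the approximate chain as a perturbation of the exact one [4–7]. For uniformly ergodic chains, Johndrow et al. [8] bound the MSE in terms of an assumed distance between the two kernels. Liu [9] made such a bound explicit for MH with a fixed subsample size, and derived scaling laws from it. There, the distance between the kernels is obtained from a tail inequality for the subsampling noise.

In this note, we reprove the main result of that paper, [9, Theorem 1], without estimating any tail probability. The approximate kernel is an average over subsamples, so only the mean absolute size of the noise matters, and this is at most its standard deviation. Working with test functions throughout also removes the total variation calculation for the kernels, and lets one elementary observation control both bias and variance. The individual tools are classical and are credited in Section 3. Our contribution is the shorter route and the stronger bound it gives.

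Section 2 describes the algorithm and states the results. Section 3 compares the proof with earlier ones, and Section 4 concludes. Appendix A contains the complete proofs.

## 2. Mean Squared Error of the Approximate MH

### 2.1. Approximate MH Algorithm

The setting is that of [9]. Let $\pi(\theta)\propto p(\theta)\prod_{i=1}^n p(x_i\mid\theta)$ be the posterior on $\Theta$. For a state $\theta$ and a proposal $\theta'\sim q(\cdot\mid\theta)$, put

$$
\ell_i=\log\frac{p(x_i\mid\theta')}{p(x_i\mid\theta)},\qquad
\ell=\sum_{i=1}^n\ell_i,\qquad
\mathcal L=\ell+\log\frac{p(\theta')\,q(\theta\mid\theta')}{p(\theta)\,q(\theta'\mid\theta)}.
$$

The exact algorithm accepts $\theta'$ with probability $\varphi(\mathcal L)$, where $\varphi(x)=1\wedge e^x$. Its kernel $P$ satisfies $\pi P=\pi$.

At each iteration, the approximate algorithm draws fresh independent uniform indices $u_1,\dots,u_m$ from $\{1,\dots,n\}$. It accepts with probability $\varphi(\widehat{\mathcal L})$, where

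$$
\hat\ell=\frac nm\sum_{j=1}^m\ell_{u_j},\qquad
\widehat{\mathcal L}=\mathcal L+\hat\ell-\ell .
$$

Its kernel is denoted by $\hat P$. Proposals with $p(\theta')q(\theta\mid\theta')=0$ are rejected by both algorithms and contribute nothing to $\hat P-P$. Define

$$
\sigma^2(\theta,\theta')=\frac1n\sum_{i=1}^n\Big(\ell_i-\frac{\ell}{n}\Big)^2,\qquad
\sigma_0=\sup_{\theta\in\Theta}\mathbb E_{\theta'\sim q(\cdot\mid\theta)}\big[\sigma(\theta,\theta')\big].
$$

An epoch is $n$ likelihood evaluations, and an approximate iteration uses $2m$ of them. Hence $E$ epochs give $K=nE/(2m)$ iterations; as in [9], $K$ is taken to be a positive integer. The estimator of $\pi_f=\mathbb E_\pi[f(\theta)]$ and its error are

$$
\widehat\pi_f=\frac1K\sum_{t=0}^{K-1}f(\theta^{(t)}),\qquad
\mathrm{MSE}(\widehat\pi_f)=\mathbb E\big[(\widehat\pi_f-\pi_f)^2\big],
$$

where $(\theta^{(t)})$ is the approximate chain.

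Write $\mu h=\int h\,d\mu$ for a measure $\mu$, and $Qh(x)=\int h(y)\,Q(x,dy)$ for a Markov kernel $Q$. Let $\mathcal B$ be the set of measurable functions $h:\Theta\to[-1,1]$, so that

$$
\|\mu-\nu\|_{\mathrm{TV}}=\tfrac12\sup_{h\in\mathcal B}|\mu h-\nu h|.
$$

We call $a\in(0,1]$ an *ergodicity coefficient* of $Q$ if $\|Q(x,\cdot)-Q(y,\cdot)\|_{\mathrm{TV}}\le 1-a$ for all $x,y\in\Theta$.

### 2.2. Bias–Variance Trade-Off Analysis

We first record the assumptions of [9], with their original numbering, and the theorem to be proved.

**Assumption 1.** *There is a function $R$ with $|\ell_i-\ell/n|\le R(\theta,\theta')$ for all $i,\theta,\theta'$. Put $R_0=\sup_\theta\mathbb E_{\theta'\sim q(\cdot\mid\theta)}[R(\theta,\theta')]$.*

**Assumption 2.** *The log-likelihood is Lipschitz on $\Theta$.*

**Assumption 3.** *The kernel $P$ has an ergodicity coefficient $\alpha\in(0,1)$.*

**Assumption 4.** *For the chosen $\delta_1\in(0,1)$, the size $m$ is large enough that*

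$$
\epsilon^\star:=2n\sigma_0\sqrt{\frac{\ln(2/\delta_1)}{m}}+\frac{4nR_0\ln(2/\delta_1)}{3m}+\delta_1<\frac\alpha2 .
$$

**Theorem 1** (Liu [9]). *Under Assumptions 1–4, let $\alpha_\epsilon$ be an ergodicity coefficient of $\hat P$, and start the approximate chain from its stationary distribution $\pi_\epsilon$. Then every bounded measurable $f$ satisfies*

$$
\begin{aligned}
\mathrm{MSE}(\widehat\pi_f)\le{}&16\|f\|_\infty^2\left[\frac{m}{nE}+\frac{4m^2}{\alpha_\epsilon^2n^2E^2}\left(\Big(\frac{nE}{2m}-1\Big)(1-\alpha_\epsilon)\alpha_\epsilon+(1-\alpha_\epsilon)^{\frac{nE}{2m}+1}-(1-\alpha_\epsilon)^2\right)\right]\\
&+\frac{8\|f\|_\infty^2}{\alpha^2}\left(n\sigma_0\sqrt{\frac{\ln(2/\delta_1)}{m}}+\frac{2nR_0\ln(2/\delta_1)}{3m}+\frac{\delta_1}{2}\right)^2 .
\end{aligned}
\tag{1}
$$

We obtain this from the following statement, which does not need Assumptions 1, 2, or 4.

**Theorem 2.** *Let $P$ and $\hat P$ have ergodicity coefficients $\alpha$ and $\alpha_\epsilon$, and start the approximate chain from its stationary distribution $\pi_\epsilon$. Then every bounded measurable $f$ satisfies*

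$$
\mathrm{MSE}(\widehat\pi_f)\le\|f\|_\infty^2\left(V+\frac{4n^2\sigma_0^2}{\alpha^2m}\right),
\qquad
V=\frac1K+\frac2{K^2}\sum_{k=1}^{K-1}(K-k)(1-\alpha_\epsilon)^k .
\tag{2}
$$

The square bracket in (1) is exactly $V/2$, and each term of (2) is at most the corresponding term of (1).

**Remark 1.** *For vector-valued $f$, sum (2) over the coordinates. For a control variate estimator, the same proof applies with $\sigma$ computed from the residuals in place of the $\ell_i$.*

Both theorems take $\alpha_\epsilon$ and $\pi_\epsilon$ as given. The next result confirms that they exist under Assumptions 3 and 4, and puts the trade-off in explicit form.

**Corollary 1.** *Suppose that Assumption 3 holds and that $m\ge 9n^2\sigma_0^2/\alpha^2$, a condition implied by Assumption 4. Then $\hat P$ has ergodicity coefficient $\alpha/3$ and a unique stationary distribution. For the stationary chain,*

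$$
\mathrm{MSE}(\widehat\pi_f)\le\|f\|_\infty^2\left(\frac{12m}{\alpha nE}+\frac{4n^2\sigma_0^2}{\alpha^2m}\right).
\tag{3}
$$

For $\sigma_0>0$, the right side of (3) is minimized over real $m>0$ at $m^\star=(3\alpha)^{-1/2}n^{3/2}\sigma_0E^{1/2}$. Its minimum is $8\sqrt3\,\|f\|_\infty^2\,\alpha^{-3/2}n^{1/2}\sigma_0E^{-1/2}$. These are the two scaling laws of [9, Corollary 1], now with explicit constants and no residual term in $\delta_1$.

## 3. Comparison with Earlier Proofs

The Markov chain part of [9] can already be shortened by using the arguments of Johndrow et al. [8, Section 2]. Those arguments take the kernel error as a hypothesis, so they must be combined with the subsampling lemmas of [9]. This combination is the shortest earlier route to a bound of the form (1) that we know. Table 1 compares both routes with ours.

**Table 1.** Ingredients of the three proofs.

| Step | Liu [9] | [9] shortened by [8] | This note |
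|---|---|---|---|
| Acceptance error | Case analysis, Bernstein's inequality, split into good and bad events (Lemmas A1 and 1) | As in [9] | Display (A2) |
| Kernel error | Total variation calculation with rejection atoms (Lemma 2) | As in [9] | The same display |
| Stationary bias | Telescoping sum and a limit (Lemma A4) | One-step inequality, from contraction of measures | One-step inequality, from (A1) |
| Covariance | Quoted from [10], constant 8 | Separate lemma, constant 2 | One line from (A1), constant 1 |
| Noise parameters | $\sigma_0,R_0,\delta_1$ | $\sigma_0,R_0,\delta_1$ | $\sigma_0$ |

Removing the concentration step also settles a discrepancy in the constants. Both [9, Equation (A16)] and [8, Theorem 2.5] bound the squared bias by $4\|f\|_\infty^2(\epsilon^\star/\alpha)^2$. The last parenthesis in (1) equals $\epsilon^\star/2$, so the printed term is only $2\|f\|_\infty^2(\epsilon^\star/\alpha)^2$. As written, both earlier routes therefore give twice the stated bias term. Our kernel error $n\sigma_0/\sqrt m$ is at most $\epsilon^\star/(2\sqrt{\ln2})$, which is small enough to give (1) as printed.

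The ideas we use have the following sources.

- Observation (A1) is the oscillation form of Dobrushin's contraction inequality [11].
- The one-step bias inequality is the test-function version of [8, Theorem 2.3] and [12, Proposition 3]. Splitting the MSE into squared bias and a sum of covariances follows [8,9].
- The Lipschitz property of $\varphi$ is also used in [9, Lemma A1].
- Alquier et al. [5, Lemma 3.1 of the arXiv version] bound the acceptance error of the noisy exchange algorithm by the standard deviation of a ratio estimator. Display (A2) uses the same device on the logarithmic scale.
- Nicholls et al. [13, Section 4] note the order $m^{-1/2}$ of the acceptance error for log-ratio estimators satisfying a central limit theorem.

## 4. Conclusions and Future Work

Liu's bound rests on three facts: the acceptance function is 1-Lipschitz, the variance of a sample mean scales as $1/m$, and a kernel with a positive ergodicity coefficient shrinks the range of a function. Using them directly gives a shorter proof and a smaller bound under fewer assumptions.

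The size $m^\star$ minimizes an upper bound, and we do not claim that it minimizes the true MSE. The coupling analysis in [13] points to a bias of order $1/m$ under further conditions on the noise. A nonasymptotic bound of that order would change the recommended subsample size.

## Appendix A. Proofs of Main Results

Let $Q$ have ergodicity coefficient $a$, and let $h\in\mathcal B$. By definition, any two values of $Qh$ differ by at most $2(1-a)$. Subtracting the midpoint of their range gives

$$
Qh=\text{constant}+(1-a)\,g\qquad\text{for some } g\in\mathcal B.
\tag{A1}
$$

**Proof of Theorem 2.** By scaling, assume $\|f\|_\infty=1$. Put $\eta=n\sigma_0/\sqrt m$, which we may assume finite, and $\rho=1-\alpha_\epsilon$.

*One step.* Fix $\theta$ and $h\in\mathcal B$. Averaging over the proposal and the subsample, we have $\hat Ph(\theta)=h(\theta)+\mathbb E\big[\varphi(\widehat{\mathcal L})\,(h(\theta')-h(\theta))\big]$, and likewise for $P$ with $\mathcal L$. The function $\varphi$ is 1-Lipschitz, being continuous with slope in $[0,1]$ on each side of $0$. Given $\theta'$, the estimator $\hat\ell$ has mean $\ell$ and variance $n^2\sigma^2(\theta,\theta')/m$. By Cauchy–Schwarz, applied conditionally on $\theta'$,

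$$
|\hat Ph(\theta)-Ph(\theta)|
\le2\,\mathbb E\big|\varphi(\widehat{\mathcal L})-\varphi(\mathcal L)\big|
\le2\,\mathbb E|\hat\ell-\ell|
\le\frac{2n}{\sqrt m}\,\mathbb E\big[\sigma(\theta,\theta')\big]
\le2\eta .
\tag{A2}
$$

*Bias.* Let $b=\sup_{h\in\mathcal B}|\pi_\epsilon h-\pi h|\le2$. Since $\pi_\epsilon\hat P=\pi_\epsilon$ and $\pi P=\pi$,

$$
\pi_\epsilon h-\pi h=\pi_\epsilon(\hat Ph-Ph)+(\pi_\epsilon-\pi)(Ph).
$$

For $h\in\mathcal B$, the first term has absolute value at most $2\eta$ by (A2). The second has absolute value at most $(1-\alpha)b$ by (A1), because $\pi_\epsilon-\pi$ vanishes on constants. Hence $b\le2\eta+(1-\alpha)b$, that is, $b\le2\eta/\alpha$.

*Variance.* Applying (A1) $k$ times gives $\hat P^kf=\text{constant}+\rho^kg_k$ with $g_k\in\mathcal B$. Functions in $\mathcal B$ have variance at most $1$. By the Markov property, stationarity, and Cauchy–Schwarz,

$$
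\operatorname{Cov}\big(f(\theta^{(t)}),f(\theta^{(t+k)})\big)
=\operatorname{Cov}_{\pi_\epsilon}(f,\hat P^kf)
=\rho^k\operatorname{Cov}_{\pi_\epsilon}(f,g_k)\le\rho^k .
$$

Summing over all pairs of times gives $\operatorname{Var}(\widehat\pi_f)\le V$. Since $\mathbb E[\widehat\pi_f]=\pi_\epsilon f$, we conclude that $\mathrm{MSE}(\widehat\pi_f)\le V+b^2\le V+4\eta^2/\alpha^2$. □

**Proof of Theorem 1.** We compare (1) with (2) term by term. With $\rho=1-\alpha_\epsilon$, multiplying twice by $1-\rho$ gives

$$
\alpha_\epsilon^2\sum_{k=1}^{K-1}(K-k)\rho^k
=\alpha_\epsilon\Big((K-1)\rho-\sum_{k=2}^{K}\rho^k\Big)
=(K-1)\rho\,\alpha_\epsilon+\rho^{K+1}-\rho^2 .
$$

Since $K=nE/(2m)$, the first term of (1) therefore equals $8\|f\|_\infty^2V$. The second term is at least $8\ln(2/\delta_1)\,\|f\|_\infty^2\,n^2\sigma_0^2/(\alpha^2m)$, and $8\ln(2/\delta_1)>8\ln2>4$. So (2) implies (1). □

**Proof of Corollary 1.** The condition on $m$ says that $\eta\le\alpha/3$. Assumption 4 implies this, because $2\eta\sqrt{\ln2}\le\epsilon^\star<\alpha/2$ and $4\sqrt{\ln2}>3$.

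Inequality (A2), whose proof uses no ergodicity, gives $\|\hat P(\theta,\cdot)-P(\theta,\cdot)\|_{\mathrm{TV}}\le\eta$. By the triangle inequality,

$$
\|\hat P(x,\cdot)-\hat P(y,\cdot)\|_{\mathrm{TV}}\le1-\alpha+2\eta\le1-\alpha/3 .
$$

By (A1), the map $\mu\mapsto\mu\hat P$ is then a strict contraction on the probability measures, which form a complete metric space under total variation. Banach's fixed point theorem gives a unique stationary distribution. Finally, take $\alpha_\epsilon=\alpha/3$ in Theorem 2 and note that

$$
V\le\frac2K\sum_{k\ge0}(1-\alpha_\epsilon)^k=\frac{2}{K\alpha_\epsilon}=\frac{12m}{\alpha nE}.\qquad\square
$$
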